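# Random Waypoints and Residual Layers Make Constrained Differentiable Policy Learning Globally Near-Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backpropagation through a simulator is a local method, and obstacles give it many poor local minima. Global guarantees for policy gradients usually require convex action-value functions or start states that cover the optimal trajectories. We prove a guarantee that requires neither. It applies to smooth deterministic small-step dynamics with additive actions, such as command increments, with convex action costs and arbitrary smooth state costs. The start may be a single state. An arbitrarily small fraction of training episodes is cut at a random time and scored against a random waypoint. The policy receives this time and waypoint as an extra input, and is wrapped in residual layers that warp that input and gate the action. We show that one fixed direction in layer weights then improves every sufficiently suboptimal policy. Consequently, primal–dual training with one slightly regularized multiplier ends at a policy that is nearly feasible and nearly globally optimal, whatever the initial policy. With exact gradients and exponentially many layers, this holds when all weights are trained together. When layers are trained one at a time, it holds with a number of episodes polynomial in the horizon, the smoothness bound and the inverse accuracy, for fixed state, action and scene dimensions.

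## I. INTRODUCTION

Backpropagation through time (BPTT) in a differentiable simulator trains flight controllers from relatively few episodes [2], [3]. Tan et al. [1] combine it with an explicit safety constraint. They aggregate a bounded clearance cost by log-mean-exp (LME) and adjust one multiplier by dual ascent. They prove that the constraint is asymptotically met along a subsequence of iterates, assuming that its gradient stays away from zero wherever it is violated or nearly active.

This assumption excludes the main difficulty of obstacle avoidance. A route can be locally best and still cross a wall, stop in a dead end, or pass on the expensive side of an obstacle. The experiments in [1] suggest that such basins matter. A fixed multiplier of 4 gives collisions in 99% of trials, while an adaptive one that ends at 2.29 gives 0.44%. The underlying question is whether local gradient steps can be made to end at the *best* safe policy.

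Standard policy-gradient theory does not answer this. Its bounds depend on how well the start distribution covers the states visited by an optimal policy [4]–[6]. A vehicle that always starts near rest provides no such coverage.

We show that coverage of states can be replaced by randomization of the loss. Occasionally, we truncate an episode and replace its remaining cost by a multiple of the distance to a random waypoint. Some waypoints lie near the unknown optimal trajectory. They form a chain of tasks from a trivial one, whose deadline is zero, to the real task. A residual layer on the waypoint input lets each task copy the behavior of its predecessor. We prove that the derivative of the training loss in this direction is at most minus the global optimality gap, up to a small error. The algorithm never needs to know the chain.

Under Assumption 1 below, our contributions are:

- A gradient-domination inequality for the modified loss, valid for every policy and every start distribution. The improving direction is independent of the current policy (Theorem 1).
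- A last-iterate guarantee of near-feasibility and global near-optimality for regularized primal–dual BPTT on all weights of a sufficiently deep, fixed network (Theorem 2a).
- A layerwise minibatch version with polynomial complexity in fixed dimension (Theorem 2b). It uses no resets to intermediate states, critic or exploration bonus.

These results concern a modified loss and architecture. The unmodified iteration can fail, as Section V shows.

## II. RELATED WORKS

### A. Global Convergence of Policy Gradients

Kakade and Langford [4] and Agarwal et al. [5] bound suboptimality through a distribution-mismatch coefficient, and show that gradients can be exponentially small without coverage. Bhandari and Russo [6] exclude suboptimal stationary points assuming an exploratory start distribution, closure under policy improvement, and a benign one-step problem. PC-PG [7] avoids the coverage assumption by building a policy cover with exploration bonuses.

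Deterministic control problems can also be solved globally by sampling-based planning [8] or by convex programs over occupation measures [9]. We do not claim better complexity than these methods. Our subject is gradient descent on one fixed training loss.

### B. Constrained Policy Optimization

Ding et al. [10] obtain last-iterate convergence for stochastic policies with finitely many actions. Montenegro et al. [11] treat general parameterizations, assuming weak gradient domination. Rozada et al. [12] treat deterministic policies, assuming concavity of a regularized action-value function. Their guarantee has an error floor proportional to the regularization needed for that concavity.

We prove gradient domination for nonconvex state costs, with an error that can be made arbitrarily small. Our dual regularizer is the one used in [10]–[12], and the multiplier-tracking argument follows Lin et al. [13].

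### C. Goal Conditioning and Residual Layers

Andrychowicz et al. [14] observed that training on many goals can help even when only one goal matters. Theorem 1 gives a mechanism for a related effect.

Perturbing the argument of a function is the classical inner variation. Certifying optimality by integrating a differential inequality along a competing trajectory is the verification method of optimal control [15]. Gradient steps by composition with near-identity maps appear in [16], [17], and Barboni et al. [18] prove local gradient-domination inequalities for deep residual regression. We combine these tools with a waypoint loss for which the differential inequality holds for *every* action sequence.

## III. PROBLEM STATEMENT

**System and Policy.** A context $\zeta\in[-1,1]^{n_0}$ encodes the start, target and scene. Its law $\rho$ is arbitrary and may be a point mass. States lie in $\mathbb R^n$ and actions in $U=[-1,1]^m$. From $x_0=x_0(\zeta)$, for $j=0,\dots,T-1$,
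$$x_j^+=x_j+Bu_j,\qquad x_{j+1}=x_j^++f_j(x_j^+,\zeta).\tag{1}$$
A policy may use the context, past states and a random seed. The task cost $J$ and the constraint $G$ are expectations of sums of the form
$$\sum_{j=0}^{T-1}\big[q_j(u_j)+c_j(x_j^+,\zeta)\big],\tag{2}$$
each with its own $q_j$ and $c_j$. We compare against
$$J^\star=\inf\{J:\ G\le0\},$$
where the infimum is over all measurable randomized policies.

**Assumption 1.** Some policy is feasible. The functions $x_0,f_j,c_j,q_j$ are $C^2$, and each $q_j$ is convex. These functions and their first two derivatives are bounded by $A\ge2$ (on $U$, for $q_j$), and $\|B\|\le A$. Each $f_j(\cdot,\zeta)$ is $L$-Lipschitz, where $L\le1/2$ and $e^{LT}\le A$.

No convexity of $c_j$, controllability or strict feasibility is assumed.

**Quadrotor Navigation.** To write the task of [1] in this form, let $x$ contain the vehicle state, the previous command, and an accumulator for $T^{-1}\sum_t e^{\kappa_Tc^{\rm obs}_t}$. Here $c^{\rm obs}_t$ is the clearance cost. Let $Bu_j$ be the command increment, $f_j$ the Euler increment, and $q_j$ the command-smoothness penalty. Take
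$$G=e^{-\kappa_E\alpha}\,\mathbb E\Big[\Big(\tfrac1T\sum_te^{\kappa_Tc^{\rm obs}_t}\Big)^{\kappa_E/\kappa_T}\Big]-1 .$$
Then $G\le0$ is the population version of the nested LME constraint at level $\alpha$.

After smoothing the minima, norms and clips, and saturating the data outside a bounded operating region, the regularity conditions hold for small time steps. The product $LT$ depends on the flight duration rather than the number of steps. The bound $A$ grows with the temperatures.

## IV. PRIMAL–DUAL UPDATES WITH RANDOM WAYPOINTS

### A. Waypoint Loss Function

Fix $\sigma\in(0,1/8)$. Put $H=(2T+2)/\sigma$ and $D=1+A+TA(1+\sqrt m)$, so that every reachable state has norm at most $D-1$. Each episode, in training and in deployment, draws an independent *hint*
$$\xi=(\tau,y)\sim\mathrm{Unif}(\Omega),\qquad\Omega=(0,H)\times(-D,D)^n .$$
The hint is an input of the policy and is its only seed. We write $F$ for a policy and $F(\zeta,\xi)\in U^T$ for the actions it produces in closed loop.

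Let $x(\tau)$ be the polygonal path with $x(2j)=x_j$ and $x(2j+1)=x_j^+$. Let $S(\tau)$ be the accumulated cost. It starts at zero and has slope $q_j(u_j)$ on $(2j,2j+1)$ and slope $c_j(x_j^+,\zeta)$ on $(2j+1,2j+2)$. Both $x$ and $S$ are constant after $2T$. Suppressing $\zeta$, the loss is
$$\ell(\xi,u)=S(\tau)+W(\tau)\sqrt{\sigma^2+|x(\tau)-y|^2},\qquad W(\tau)=2A\int_0^{(2T-\tau)_+}e^{2Lt}\,dt .\tag{3}$$
Let $\tilde J(F)$ and $\tilde G(F)$ be the expectations of $\ell(\xi,F(\zeta,\xi))$ for the two costs. For $\tau\ge2T$, the loss (3) equals (2). Thus the loss changes in less than a fraction $\sigma$ of episodes, and the simulator does not change at all.

### B. Policy Architecture

A *layer* is a $C^2$ field $z=(w,g)$ depending on $(\zeta,\xi)$.

- The warp $w\in\mathbb R^{n+1}$ vanishes for $\xi\notin\Omega$.
- The gates $g_j^\pm\in[0,\infty)^m$ vanish for $\tau\notin[2j,2j+1]$.

The wrapped policy $F_z$ runs $F$ with the hint $\xi+w(\zeta,\xi)$. At step $j$ it replaces the proposed action $u_j$ by
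$$u_j+g_j^+\odot(1-u_j)-g_j^-\odot(1+u_j),\tag{4}$$
where $\odot$ is the coordinatewise product.

Let $\|z\|$ be the largest supremum norm of $z$ and its first two derivatives. If $\|z\|\le1/2$, then $\mathrm{id}+w$ is a diffeomorphism of $\Omega$ and (4) stays in $U$. Layers can be stacked around any core policy, including a recurrent feedback network as in [1].

We parameterize each component of $z=z_\theta$ by tensor-product cubic B-splines on a uniform grid. We keep the splines that respect the support conditions above. The coefficient vector $\theta$ lies in the cone $\mathcal K$ on which all gate coefficients are nonnegative. Let $M$ satisfy $\|z_\theta\|\le M|\theta|$.

### C. Backpropagation Through Time

For a measurable policy $F$, define
$$d\tilde J_F[z]=\mathbb E\Big[-\ell\operatorname{div}_\xi w-\partial_\xi\ell\cdot w+\sum_j\partial_{u_j}\ell\cdot\big(g_j^+\odot(1-F_j)-g_j^-\odot(1+F_j)\big)\Big].\tag{5}$$
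Here $\ell$ and its partial derivatives are evaluated at $(\xi,F(\zeta,\xi))$. Define $\nabla\tilde J(F)$ by $\langle\nabla\tilde J(F),\theta\rangle=d\tilde J_F[z_\theta]$, and define $\nabla\tilde G(F)$ likewise.

Lemma 1 shows that this is the gradient with respect to a zero-initialized outer layer. For a smooth policy it is therefore the expected BPTT gradient. Formula (5) contains no derivative of the policy, so it also gives an unbiased estimator that is bounded uniformly in $F$.

### D. Algorithm and Global Convergence

Throughout, the degree and coefficients of a "polynomial" bound may depend on $n,m,n_0$, and on nothing else. We write $\Pi$ for Euclidean projection.

**Theorem 1.** *Suppose Assumption 1 holds and let $\delta\in(0,1)$. One can choose $\sigma$, the spline grid and $R\ge1$ so that $1/\sigma$, $M$, $R$ and $\dim\theta$ are polynomial in $A,T,1/\delta$, and the following hold.*

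*(i) Every policy satisfies $|\tilde J-J|\le\delta$ and $|\tilde G-G|\le\delta$.*

*(ii) For every randomized comparison policy $\pi$ there is $\theta^\pi\in\mathcal K$ with $|\theta^\pi|\le R$ such that, for every policy $F$,*
$$\langle\nabla\tilde J(F),\theta^\pi\rangle\le J(\pi)-\tilde J(F)+\delta,\qquad\langle\nabla\tilde G(F),\theta^\pi\rangle\le G(\pi)-\tilde G(F)+\delta.\tag{6}$$

Since $\langle v,\theta\rangle\le|\Pi_{\mathcal K}v|\,|\theta|$ for $\theta\in\mathcal K$, it follows that for every $F$ and $\lambda\ge0$,
$$(J+\lambda G)(F)-\inf_\pi(J+\lambda G)(\pi)\le R\,\big|\Pi_{\mathcal K}\big(-\nabla\tilde J(F)-\lambda\nabla\tilde G(F)\big)\big|+2\delta(1+\lambda).$$
A small layer gradient thus certifies global near-optimality.

Moreover, suppose some policy has $G\le-3\delta$. Then (6) gives $|\nabla\tilde G(F)|\ge\delta/R$ whenever $\tilde G(F)\ge-\delta$. For the outer layer, the nonvanishing-gradient property assumed in [1] is therefore a consequence of strict feasibility.

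Now fix $\varepsilon\in(0,1/2]$, apply Theorem 1 with $\delta=\varepsilon^2$, and fix a dual step $\eta^\lambda\in(0,1]$. From any $\lambda_0\in[0,1/\varepsilon]$, update
$$\lambda_{k+1}=\Pi_{[0,1/\varepsilon]}\big[\lambda_k+\eta^\lambda\big(\tilde G(F_k)-\varepsilon^2\lambda_k\big)\big].\tag{7}$$
We consider two primal updates.

**Joint training.** Take a core with values in $U$ that is $C^2$ in its inputs and weights, with weights in a compact convex set. Wrap it in $N$ zero-initialized layers, each restricted to $\{\theta\in\mathcal K:M|\theta|\le1/2\}$. Update all weights $\Theta$, including those of the core, by
$$\Theta_{k+1}=\Pi\big[\Theta_k-\eta^\theta\nabla_\Theta(\tilde J+\lambda_k\tilde G)\big].\tag{8}$$

**Layerwise training.** Start from any measurable policy $F_0$. Obtain $F_{k+1}$ by wrapping $F_k$ in a layer with weights
$$\Pi_{\mathcal K}(-\eta^\theta\hat\nabla_k),\tag{9}$$
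where $\hat\nabla_k$ estimates $\nabla\tilde J(F_k)+\lambda_k\nabla\tilde G(F_k)$ by averaging (5) over a fresh batch. In (7), use the batch mean in place of $\tilde G(F_k)$.

**Theorem 2.** *Under Assumption 1, consider the bounds*
$$J(F_k)\le J^\star+7\varepsilon,\qquad G(F_k)\le(4AT+5)\varepsilon.\tag{10}$$

*(a) There is $N_0$, with $\log N_0$ polynomial in $A,T,1/\varepsilon$, with the following property. For every $N\ge N_0$, every core and core initialization, and every sufficiently small constant $\eta^\theta>0$, joint training satisfies (10) for all sufficiently large $k$.*

*(b) Let $\beta\in(0,1/2)$. There are an iteration count $K$, a batch size and an inverse step size $1/\eta^\theta$, all polynomial in $A,T,1/\varepsilon,1/\eta^\lambda,\log(1/\beta)$, with the following property. For every $F_0$, the final policy $F_K$ of layerwise training satisfies (10) with probability at least $1-\beta$.*

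*Proof sketch.* Move the hint forward along a comparison trajectory. While an action is applied, a gate cancels the mismatch between the two actions. While the dynamics act, the decrease of $W$ pays for the mismatch between the two states. Hence the loss of *any* action sequence grows no faster than the comparison cost. Integrating along the trajectory turns the divergence term of (5) into minus the current cost, which gives (6).

One direction serves both costs, so the regularized primal objective decreases until it is nearly optimal. In joint training, about $1/(k\eta^\theta)$ outer layers are still close to the identity at step $k$. Their guaranteed progress sums like a harmonic series. The Appendix gives complete proofs.

## V. ANALYTICAL ABLATIONS

### A. Effect of Removing the Waypoint Loss

Take $T=n=m=B=1$, $x_0=0$, $f_0=0$, $J\equiv0$ and $G=\mathbb E\,c(u_0)$. Let $c$ have a local minimum at $0$, with $c(0)>0>c(1)$. Every differentiable network that outputs $0$ has zero gradient under the original costs. It stays infeasible under every multiplier schedule. Theorem 2 applies from this same initial policy.

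### B. Effect of Using Action Noise Instead

The chain example of [4], [5] fits our setting with $A$ an absolute constant. Take $T\ge2$, $n=m=B=1$, $x_0=0$, $f_j=0$, $G\equiv0$ and $J=\mathbb E\,c(x_T)$. Let $c$ decrease from $0$ on $(-\infty,T/2]$ to $-1$ on $[T/2+1,\infty)$.

Start from independent zero-mean actions in $U$. By Hoeffding's inequality, $\Pr(x_T>T/2)\le e^{-T/8}$. Outside this event, the pathwise and score-function gradient estimates both vanish. With probability at least $1/2$, the policy therefore does not move during the first $\lfloor e^{T/8}/2\rfloor$ episodes. Theorem 2b needs only polynomially many episodes in $T$.

### C. Effect of Dimension

With $T=1$ and $B=I$, the problem includes global minimization of an arbitrary $C^2$ function on a cube. This requires $\varepsilon^{-\Omega(n)}$ local evaluations [19], so the degree in Theorem 2b must grow with dimension.

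The splines serve only to approximate the single field (12) below, which is determined by the comparison policy. They need not represent the value functions or state distributions of the iterates.

## VI. CONCLUSIONS

For smooth deterministic control under Assumption 1, a rarely used waypoint loss and residual layers remove all significantly suboptimal stationary points, without any coverage of the state space. Regularized primal–dual training then ends near the best feasible policy.

The bounds are far too large to guide practice, and we prove no polynomial running time for joint training. The waypoints live in the full state space, and the deployed policy is randomized through its hint. Process noise and partial observation remain open.

## APPENDIX: CONVERGENCE ANALYSIS

### A. Notation and Preliminary Lemmas

The letter $C\ge1$ denotes a bound polynomial in $A,T$. The letter $P\ge1$ denotes a bound polynomial in $A,T,1/\sigma$. Both may change from line to line. Neither depends on a policy, on $\rho$, or on the depth. Statements about $\tilde J$ in the three lemmas also hold for $\tilde G$.

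Products of state Jacobians of (1) have norm at most $(1+L)^T\le A$. Hence the first two derivatives of a rollout in $(u,\zeta)$ are bounded by $C$. Also $W\le4ATe^{4LT}\le C$. It follows that $\ell$ is bounded by $C$ and is $C$-Lipschitz on $\Omega\times U^T$. Away from $\tau\in\{1,\dots,2T\}$, its second derivatives are bounded by $C/\sigma$.

We use the following **causality observation**. Given $\xi$, let $j=\min\{\lfloor\tau/2\rfloor,T-1\}$. Then $\ell(\xi,\cdot)$ depends only on $u_0,\dots,u_j$. The gates of all steps before $j$ vanish at hints within distance less than $1$ of $\xi$. So if a stack of layers moves the hint by less than $1$ in total, it alters none of the inner policy's actions before step $j$. Its loss can therefore be computed by gating the inner policy's completed action sequence, ignoring feedback.

**Lemma 1.** *For every measurable policy $F$ and every layer with $s=\|z\|\le1/2$,*
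$$|\tilde J(F_z)-\tilde J(F)-d\tilde J_F[z]|\le Ps^2 .$$
*Moreover, $|d\tilde J_F[z]|\le C\|z\|_{C^1}$ for every $C^1$ field $z$.*

*Proof.* Fix $\zeta$, put $\Psi=\mathrm{id}+w$, and let $\mathsf g_\xi$ be the map (4) on $U^T$. By causality and a change of variables, the conditional loss of $F_z$ is
$$\frac1{|\Omega|}\int_\Omega\ell\big(\Psi^{-1}\xi,\ \mathsf g_{\Psi^{-1}\xi}F(\xi)\big)\det D\Psi^{-1}(\xi)\,d\xi .$$
Up to errors of size $Cs^2$, we have
$$\Psi^{-1}\xi=\xi-w(\xi),\qquad\det D\Psi^{-1}(\xi)=1-\operatorname{div}w(\xi),\qquad\mathsf g_{\Psi^{-1}\xi}=\mathsf g_\xi .$$
If $\tau$ is farther than $s$ from $\{1,\dots,2T\}$, Taylor's formula gives the integrand of (5) as the first-order term, with remainder at most $Ps^2$. The remaining hints have probability at most $Cs$, and there the remainder is at most $Cs$. Now average over $\zeta$. The last claim follows from the bounds on $\ell$ and its first derivatives. ∎

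**Lemma 2.** *Fix $\zeta$ and $a\in U^T$, with path $x^a$ and accumulated cost $S^a$. For $u\in U^T$ and $\xi=(\tau,y)\in\Omega$ with noninteger $\tau<2T$, put*
$$\mathcal D=\partial_\tau\ell+\partial_y\ell\cdot\dot x^a(\tau)+\sum_j\frac{\mathbf 1\{2j<\tau<2j+1\}}{\tau-2j}\,\partial_{u_j}\ell\cdot(a_j-u_j),$$
*with derivatives evaluated at $(\xi,u)$. Then*
$$\mathcal D\le\dot S^a(\tau)+C|y-x^a(\tau)| .$$

*Proof.* Put $\omega=\sqrt{\sigma^2+|x(\tau)-y|^2}$ and $p=W(\tau)(x(\tau)-y)/\omega$. Then $|p|\le W$ and $\dot W=-2(A+LW)$. The first two terms of $\mathcal D$ sum to
$$\dot S-2(A+LW)\omega+p\cdot(\dot x-\dot x^a).\tag{11}$$

Suppose $2j<\tau<2j+1$. Then
$$\dot x-\dot x^a=B(u_j-a_j),\qquad\partial_{u_j}\ell=(\tau-2j)\big(\nabla q_j(u_j)+B^\top p\big).$$
The terms containing $p$ cancel. By convexity,
$$\mathcal D\le q_j(u_j)+\nabla q_j(u_j)\cdot(a_j-u_j)\le q_j(a_j)=\dot S^a .$$

Suppose instead $2j+1<\tau<2j+2$, and put $\Delta=|x_j^+-x_j^{a,+}|$. Then $\dot S\le\dot S^a+A\Delta$ and $|\dot x-\dot x^a|\le L\Delta$. Since $L\le1/2$, we also have $|x(\tau)-x^a(\tau)|\ge\Delta/2$. Hence $\Delta\le2\omega+2|y-x^a(\tau)|$. Substituting in (11),
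$$\mathcal D\le\dot S^a+(A+LW)(\Delta-2\omega)\le\dot S^a+2(A+LW)|y-x^a(\tau)|.\qquad∎$$

### B. Proof of Theorem 1

The training loss differs from (2) with probability at most $\sigma$, and both are bounded by $C$. This proves (i) with error $C\sigma$. We prove (ii) in four steps.

*Step 1: smoothing in the context.* Because the dynamics are deterministic, $\pi$ is described by the conditional law of its action sequence $a$ given $\zeta$. Let $(\psi_i)$ be the cubic B-spline partition of unity on $\mathbb R^{n_0}$ with mesh $\sigma$. Given $(\zeta,a)$, draw an index $i$ with probability $\psi_i(\zeta)$. Let $Q_i$ be the law of $a$ given $i$, chosen arbitrarily for indices of probability zero.

Let $\pi'$ draw its action sequence from $\sum_i\psi_i(\zeta)Q_i$. Passing from $\pi$ to $\pi'$ amounts to resampling $\zeta$ given $i$, which moves it by at most $C\sigma$. Both expected costs therefore change by at most $C\sigma$.

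*Step 2: the improving field.* Fix $\zeta$ and draw $a$ from $\pi'$. Independently, draw $\xi'$ uniformly from
$$\Omega'=(2T+1,H-1)\times(-D+2\sigma,D-2\sigma)^n .$$
Define a curve $\gamma$ on $[2\sigma,2T+2]$ as follows. For $t\le2T+1$, let $\gamma(t)=(t,x^a(t))$. On the last unit interval, let $\gamma$ move affinely to $\xi'$. The curve stays at distance at least $2\sigma$ from $\partial\Omega$.

Let $\varphi$ be a standard mollifier on $\mathbb R^{n+1}$ supported in the ball of radius $\sigma$. With expectations over $(a,\xi')$, set
$$\begin{aligned}w(\zeta,\xi)&=-|\Omega|\,\mathbb E\int\varphi(\xi-\gamma(t))\,\dot\gamma(t)\,dt,\\ g_j^\pm(\zeta,\xi)&=|\Omega|\,\mathbb E\int_{2j+2\sigma}^{2j+1-2\sigma}\varphi(\xi-\gamma(t))\,\frac{1\pm a_j}{2(\tau-2j)}\,dt .\end{aligned}\tag{12}$$
The gates are nonnegative, and the support conditions hold with margin $\sigma$. In particular, $\tau-2j\ge\sigma$ on the support of $g_j^\pm$.

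By Step 1 and the derivative bounds on rollouts, $z=(w,g)$ is jointly $C^2$ in $(\zeta,\xi)$, with $\|z\|\le P$. It depends neither on $F$ nor on which cost is considered.

*Step 3: the derivative along this field.* Since $\nabla\varphi(\xi-\gamma)\cdot\dot\gamma=-\frac d{dt}\varphi(\xi-\gamma)$,
$$\operatorname{div}w=|\Omega|\,\mathbb E\big[\varphi(\xi-\xi')-\varphi(\xi-\gamma(2\sigma))\big].$$
Write $v(\xi)=\ell(\xi,F(\zeta,\xi))$, and let $e$ be an independent variable with density $\varphi$. From now on, expectations also include $\zeta$ and $e$. The divergence term of (5) equals
$$\mathbb E\,v(\gamma(2\sigma)+e)-\mathbb E\,v(\xi'+e).$$
At the hint $\gamma(2\sigma)+e$, the time is at most $3\sigma$, and both $x(\tau)$ and $y$ are within $C\sigma$ of $x_0$. So the first expectation is at most $C\sigma$.

For each $e$, the point $\xi'+e$ is uniform on a subset of $\Omega$ of relative volume at least $1-C\sigma$. So the second expectation is at least $\tilde J(F)-C\sigma$.

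For the other terms of (5), note that
$$\tfrac12(1+a_j)\odot(1-u_j)-\tfrac12(1-a_j)\odot(1+u_j)=a_j-u_j .$$
Those terms therefore sum to
$$\mathbb E\int\Big[\partial_\xi\ell\cdot\dot\gamma(t)+\sum_j\frac{\mathbf 1\{2j+2\sigma<t<2j+1-2\sigma\}}{\tau-2j}\,\partial_{u_j}\ell\cdot(a_j-u_j)\Big]dt,$$
evaluated at $\xi=(\tau,y)=\gamma(t)+e$ and $u=F(\zeta,\xi)$. There are three cases.

- If $t>2T+\sigma$, then $\tau>2T$ and the integrand vanishes.
- The remaining $t$ within $2\sigma$ of an integer have total length at most $C\sigma$. There the gate term is absent and the integrand is at most $C$.
- For all other $t$, the times $\tau$ and $t$ lie between the same consecutive integers, and $|y-x^a(\tau)|\le C\sigma$. Lemma 2 bounds the integrand by $\dot S^a(t)+C\sigma$.

Since $|\dot S^a|\le A$, the expected integral is at most $J(\pi')+C\sigma$. Together with Step 1, this gives
$$d\tilde J_F[z]\le J(\pi)-\tilde J(F)+C\sigma .$$
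The same argument, with the same $z$, applies to $G$.

*Step 4: spline approximation.* On a grid of mesh $h$, take the coefficients $\theta^\pi$ to be the values of $z$ at the spline centers. This approximation is local, preserves nonnegativity, and reproduces affine functions. Taylor's formula therefore gives
$$\|z_{\theta^\pi}-z\|_{C^1}\le Ch\|z\|$$
on $[-1,1]^{n_0}\times\Omega$.

Choose $h=1/P$, independently of $\pi$, so that this error is at most $\sigma$ and $2h\le\sigma$. Every spline with a nonzero coefficient then respects the support conditions. The number of splines meeting the domain, the norm $|\theta^\pi|$ and $M\le Ch^{-2}$ are all at most $P$.

By Lemma 1, replacing $z$ by $z_{\theta^\pi}$ changes the derivative by at most $C\sigma$. Taking $\sigma=\delta/C$, with $C$ large enough, completes the proof. ∎

### C. Gradients of Inner Layers

Number the layers of the jointly trained network from the outside. Denote their weights by $\theta_1,\dots,\theta_N$ and the whole policy by $F_\Theta$.

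**Lemma 3.** *If $s=\sum_{l\le i}|\theta_l|\le1/(4M)$, then*
$$\big|\nabla_{\theta_i}\tilde J(F_\Theta)-\nabla\tilde J(F_\Theta)\big|\le Ps .$$
*The bound is independent of $i$, of $N$, of the deeper layers and of the core.*

*Proof.* Fix $\zeta$. Let $\bar F$ be the action sequence of the network inside layer $i$. Put $\Xi_l=(\mathrm{id}+w_l)\circ\cdots\circ(\mathrm{id}+w_1)$ and $\Xi=\Xi_i$. The gates of the first $i$ layers compose into a map $u\mapsto\mu(\xi)\odot u+\nu(\xi)$. Set
$$F^\circ=\mu\odot(\bar F\circ\Xi)+\nu .$$
By causality, $F^\circ$ agrees with $F_\Theta$ in every component on which the loss depends. This remains true for nearby weights. We may therefore use $F^\circ$ both in the loss and in (5).

Since $\prod_{l\le i}(1+M|\theta_l|)\le e^{1/4}$, the chain rule gives
$$\|\Xi_l-\mathrm{id}\|_{C^2}\le Ps\quad(l\le i),\qquad\|\mu-1\|_{C^1}+\|\nu\|_{C^1}\le Ps .$$

Differentiate with respect to $\theta_i$ in a unit direction whose field is $(w,g)$, and denote this derivative by a dot. Then
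$$\dot\Xi=w\circ\Xi_{i-1},\qquad\dot\mu=-(g^++g^-)+O(Ps),\qquad\dot\nu=g^+-g^-+O(Ps).$$
The field $w'=(D\Xi)^{-1}\dot\Xi$ vanishes outside $\Omega$ and satisfies $\|w'-w\|_{C^1}\le Ps$.

Both $\dot F^\circ$ and $DF^\circ w'$ contain the term $\mu\odot D\bar F(\Xi)\dot\Xi$, and neither contains any other derivative of $\bar F$. Since $\bar F$ takes values in $U^T$, subtraction gives
$$\dot F^\circ=DF^\circ w'+g^+\odot(1-F^\circ)-g^-\odot(1+F^\circ)+O(Ps).$$

Finally, $v(\xi)=\ell(\xi,F^\circ(\xi))$ is Lipschitz, so integration by parts yields
$$\int_\Omega\partial_u\ell\cdot DF^\circ w'=\int_\Omega(\nabla v-\partial_\xi\ell)\cdot w'=\int_\Omega\big(-v\operatorname{div}w'-\partial_\xi\ell\cdot w'\big).$$
Divide by $|\Omega|$, replace $w'$ by $w$ at cost $Ps$, and average over $\zeta$. This shows that $\mathbb E[\partial_u\ell\cdot\dot F^\circ]$ differs from (5) by at most $Ps$. ∎

### D. Proof of Theorem 2

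Here $1/\sigma$ is polynomial in $A,T,1/\varepsilon$. Write $\eta=\eta^\theta$ and $b=\eta^\lambda\varepsilon^2$.

*The regularized objective.* Define
$$\Phi(F)=\tilde J(F)+\max_{0\le\lambda\le1/\varepsilon}\big[\lambda\tilde G(F)-\tfrac12\varepsilon^2\lambda^2\big].$$
The maximizer is $\hat\lambda(F)=\Pi_{[0,1/\varepsilon]}(\tilde G(F)/\varepsilon^2)$. As a function of $\tilde G$, the maximum has derivative $\hat\lambda$, which is $\varepsilon^{-2}$-Lipschitz.

The maximum is at least $0$ and at least $\tilde G/\varepsilon-1/2$. Since $|J|\le2AT$, Theorem 1(i) shows that
$$\Phi(F_k)\le J^\star+6\varepsilon\quad\text{implies (10).}\tag{13}$$

Choose a feasible $\pi$ with $J(\pi)\le J^\star+\varepsilon^2$, and put $\theta^\star=\theta^\pi$. Note that $\Phi\le\tilde J+\hat\lambda\tilde G$. By (6), every policy $F$ and every $\lambda\in[0,1/\varepsilon]$ then satisfy
$$\langle\nabla\tilde J(F)+\lambda\nabla\tilde G(F),\theta^\star\rangle\le J^\star-\Phi(F)+2\varepsilon+C|\lambda-\hat\lambda(F)|.\tag{14}$$

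Put $\Phi_k=\Phi(F_k)$ and $d_k=\lambda_k-\hat\lambda(F_k)$. The map (7) contracts by the factor $1-b$ and fixes $\hat\lambda(F_k)$. If $\tilde G(F_k)$ is evaluated with error at most $\chi$, then
$$|d_{k+1}|\le(1-b)|d_k|+\eta^\lambda\chi+\varepsilon^{-2}|\tilde G(F_{k+1})-\tilde G(F_k)|.\tag{15}$$

**Part (a).** Here $\chi=0$. Let $C_N$ denote constants that may depend on the network, the problem data and $\eta^\lambda$, but not on $\eta$ or $k$. Put
$$V_k=\Theta_{k+1}-\Theta_k,\qquad\nabla_k=\nabla_\Theta(\tilde J+\lambda_k\tilde G)(\Theta_k).$$

*A decreasing quantity.* Both losses are $C^2$ in $\Theta$ on a compact convex set. Hence
$$\Phi_{k+1}\le\Phi_k+\langle\nabla_k,V_k\rangle+C_N|d_k||V_k|+C_N|V_k|^2 .$$
By (15) and convexity of the square, $d_{k+1}^2\le(1-b)d_k^2+C_N|V_k|^2$.

Let $E_k=\Phi_k+d_k^2$. Young's inequality absorbs the cross term. For small $\eta$ we obtain
$$E_{k+1}-E_k\le\langle\nabla_k,V_k\rangle+\frac{|V_k|^2}{2\eta}=\min_V\Big[\langle\nabla_k,V\rangle+\frac{|V|^2}{2\eta}\Big],\tag{16}$$
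where $V$ ranges over steps that keep the weights admissible. In particular, $E_k$ is nonincreasing. Also $|E_k|\le\bar E$ for some $\bar E\le P$ independent of the network.

Since $|V_k|\le C_N\eta$, (15) gives $|d_k|\le(1-b)^k/\varepsilon+C_N\eta$. There is therefore a $k_0$, independent of $N$ and $\eta$, such that for small $\eta$ and all $k\ge k_0$, both $d_k^2$ and the last term of (14) are at most $\varepsilon$.

*Layers that remain small.* Let $\Gamma\le P$ bound $1+|\nabla\tilde J(F)|+|\nabla\tilde G(F)|/\varepsilon$ over all policies. By Lemma 3, choose $s_0\le1/(4M)$, with $1/s_0\le P$, so that the following holds. Whenever $\sum_{l\le i}|\theta_l|\le s_0$, the $i$-th layer block of $\nabla_k$ is within $\varepsilon/R$ of $\nabla\tilde J(F_k)+\lambda_k\nabla\tilde G(F_k)$. In particular, that block has norm at most $\Gamma$. Put
$$N_k=\min\Big\{N,\Big\lfloor\frac{s_0}{\eta\Gamma(k+1)}\Big\rfloor\Big\}.$$

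We claim that at step $k$, each of the first $N_k$ layers has norm at most $k\eta\Gamma$. This is true at $k=0$. If it is true at step $k$, these norms sum to at most $s_0$. The corresponding gradient blocks then have norm at most $\Gamma$, so each of these layers moves by at most $\eta\Gamma$. Since $N_{k+1}\le N_k$, the claim follows by induction.

*Progress.* Suppose $k\ge k_0$ and $\Phi_k\ge J^\star+5\varepsilon$. By (14), each of the first $N_k$ blocks of $\nabla_k$ has inner product at most $-\varepsilon$ with $\theta^\star$.

In (16), use the step that adds $(\eta\varepsilon/R^2)\theta^\star$ to each of these layers. It is admissible, because the new weights lie in $\mathcal K$ and have norm at most $(k+1)\eta\Gamma\le s_0$. Thus
$$E_{k+1}\le E_k-\frac{\varepsilon^2}{2R^2}\,\eta N_k .$$
If $\eta N(k_0+1)\le1$, then
$$\sum_{k\ge k_0}\eta N_k\ge\eta\sum_{i=1}^N\Big\lfloor\frac{s_0}{\eta\Gamma i}\Big\rfloor-\eta Nk_0\ge\frac{s_0}\Gamma\log N-1 .$$

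Choose $N_0$ so that the right side exceeds $4R^2\bar E/\varepsilon^2$ at $N=N_0$. This requires only $\log N_0\le P$. Since $E_k$ can fall by at most $2\bar E$ in total, some $k\ge k_0$ has $\Phi_k<J^\star+5\varepsilon$. For all $k'\ge k$,
$$\Phi_{k'}\le E_{k'}\le E_k\le J^\star+6\varepsilon .$$
Now (13) proves (a).

**Part (b).** In this part, $P$ may also depend polynomially on $1/\eta^\lambda$. Fix a tolerance $\chi$, to be chosen below, and set $\eta=\chi$. Suppose first that all batch estimates have error at most $\chi$.

Every sample of (5) is bounded by $P$. The new layer (9) therefore has weight norm at most $P\eta$, and is admissible for small $\chi$. Lemma 1 gives $|\tilde G(F_{k+1})-\tilde G(F_k)|\le P\eta$. By (15),
$$|d_k|\le P\chi\qquad\text{for }k\ge k_0=\lceil b^{-1}\log(1/\chi)\rceil .$$
For such $k$, the vector $\hat\nabla_k$ is within $P\chi$ of $\nabla\tilde J(F_k)+\hat\lambda(F_k)\nabla\tilde G(F_k)$.

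Put $r_k=|\Pi_{\mathcal K}(-\hat\nabla_k)|$. Because $\mathcal K$ is a convex cone, the inner product of $\hat\nabla_k$ with (9) equals $-\eta r_k^2$. Lemma 1 and (14) now give
$$\Phi_{k+1}\le\Phi_k-\eta r_k^2+P\eta\chi,\qquad Rr_k\ge\Phi_k-J^\star-2\varepsilon-P\chi .$$

Choose an inverse-polynomial $\chi$ small enough for admissibility and for $P\chi\le\varepsilon^2/(2R^2)$. After step $k_0$, every step with $\Phi_k\ge J^\star+4\varepsilon$ decreases $\Phi$ by at least $\eta\varepsilon^2/(2R^2)$. Every other step increases it by at most $\varepsilon$.

Since $|\Phi|\le P$, the sequence falls below $J^\star+4\varepsilon$ within a polynomial number $K$ of steps. From then on it stays at most $J^\star+5\varepsilon$. So $F_K$ satisfies (10), by (13).

It remains to control the estimates. Conditionally on the past, each is an unbiased average of independent vectors whose norm and dimension are at most $P$. By Hoeffding's inequality and a union bound, a batch of size $P\chi^{-2}\log(PK/\beta)$ makes all errors in the $K$ steps at most $\chi$, with probability at least $1-\beta$. This proves (b). ∎
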